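# Few Epochs, Long Horizons: Tight Lower Bounds for Horizon-Free Regret in Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must change its policy to obtain horizon-free regret in the stochastic shortest path (SSP) problem. Let $S$ and $A$ be the numbers of states and actions, and let $1/T$ be the smallest cost. Algorithms such as OPSRL-SSP replan when a visit count doubles, which contributes a term $SA\log T$ to their bounds on the number of updates. We show that, for sublinear horizon-free regret, either the factor $A$ or the factor $\log T$ can be removed, but not both. With $L$ updates of a randomized stationary policy, the minimax regret grows as $T^{(1+o(1))S/L}$ whenever $1\ll S\ll L\ll SA$. It remains polynomial in $T$ until $L$ reaches about $(1-\delta)SA$, where $\delta$ is the failure probability, and it is horizon-free at $L=SA$. A variant of the matching algorithm attains regret $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ over $K$ episodes with $\mathcal O(SA\log(SAK))$ updates, a bound that does not involve $T$.

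## 1 Introduction

In the stochastic shortest path problem, an agent pays a cost at every step until it reaches a goal. When costs can be as small as $1/T$, a policy with expected cost $B_\star$ may take $B_\star T$ steps. A regret bound is *horizon-free* if it depends at most polylogarithmically on this time scale.

Tarbouriech et al. [17] obtained the horizon-free bound $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$, whose leading term is minimax optimal [16]. Xu, Wei and Chen [18] recently gave the same bound for a posterior-sampling algorithm, OPSRL-SSP. It follows one stationary policy per epoch. Over $T_K$ steps it uses $\mathcal O(SA\log T_K+\sqrt{SAK\log T_K})$ epochs [18, Appendix B.3], and $T_K$ can be of order $KB_\star T$.

Both the factor $A$ and the factor $\log T$ look avoidable. A randomized policy tries all actions at once, and cheap steps add little to the regret. This suggests the following question.

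> **Can horizon-free regret be achieved with a number of updates that grows with neither $A$ nor $T$?**

We answer in the negative and determine the trade-off. The obstacle is that nearly free actions can trigger a costly event at very different rates. A fixed randomized policy keeps paying for the fastest such action while it waits to observe the slower ones. Our contributions are as follows.

- We construct SSPs on which $L$ updates force regret $T^{(1-o(1))S/L}$, and SSPs on which the regret is polynomial in $T$ unless $L$ is at least about $(1-\delta)SA$ (Theorem 1).
- We give an algorithm that matches this exponent and becomes horizon-free with $SA$ updates (Theorem 2).
- We show that the regret bound of OPSRL-SSP is attainable with $\mathcal O(SA\log(SAK))$ updates. Among update bounds independent of $T$, this is optimal up to the logarithm (Theorem 3).

**Table 1.** Regret and number of updates. The last three rows show only the dependence of the regret on $T$.

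| Result | Regret | Updates |
|---|---|---|
| EB-SSP [17] | $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ | $\mathcal O(SA\log T_K)$ |
| OPSRL-SSP [18] | $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ | $\mathcal O(SA\log T_K+\sqrt{SAK\log T_K})$ |
| Theorem 3 | $\tilde{\mathcal O}(B_\star\sqrt{SAK}+B_\star S^2A)$ | $\mathcal O(SA\log(SAK))$ |
| Theorem 2(b) | $\tilde{\mathcal O}(B_\star SA^{1/3}K^{2/3}+B_\star S^3A)$ | $SA$ |
| Theorem 2(a) | at most $T^{1/M+o(1)}$ | $SM$ |
| Theorem 1(a) | at least $\Omega(T^{1/M})$ | $(1-o(1))SM$, for $M\ll A$ |
| Theorem 1(b) | at least $T^{\Omega(1)}$ | below $(1-\delta)(S-1)(A-1)-1$ |

**Related Work.** Limited adaptivity has mainly been studied for episodes of fixed length $H$. Bai et al. [3] studied low switching cost, and Qiao et al. [15] showed that $\Theta(HSA\log\log K)$ switches of deterministic policies are needed and suffice for $\sqrt K$ regret. Randomization removes the factor $SA$: Zhang et al. [20] use $\mathcal O(H+\log\log K)$ batches and prove a lower bound of $\Omega(H/\log_AK+\log\log K)$. Barnea et al. [4] identify a related threshold for reward-free exploration. Those lower bounds concern models that change from layer to layer. Ours hold for a fixed number of states as the time scale grows, and show that randomization then saves almost no updates.

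Geometric scales also produce exponents $1/M$ in batched bandits [14, 11], where they index reward gaps and the base is the number of rounds. Chen et al. [7] show that horizon-free regret is impossible under general costs without prior knowledge of the hitting time. Our instances have known positive costs, so unrestricted learners are horizon-free on them.

Our algorithm borrows the division into known and unknown states from [13, 6], count doubling from [12], and the pseudo-state of value $-2B_\star$ from [18]. Planning with optimistic pseudo-counts and no sampling appears in [1]. Collecting initial samples so that only about $\log K$ doublings remain is an idea of Zhang, Ji and Du [19], who used it to remove $H$ from finite-horizon regret bounds; see [21] for the optimal leading term. We split the model error around $V^\star$ as in [2].

## 2 Preliminaries

### 2.1 Stochastic Shortest Path

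An SSP has a set $\mathcal S$ of $S\ge2$ states, $A\ge2$ actions, an initial state $s_{init}$ and a goal $g\notin\mathcal S$. Write $\mathcal S^+=\mathcal S\cup\{g\}$. A pair $e=(s,a)$ has a known cost $c_e\in[1/T,1]$ and an unknown successor distribution $p_e$ on $\mathcal S^+$. We write $p_ef$ and $\mathrm{Var}_e(f)$ for the mean and variance of $f$ under $p_e$.

### 2.2 Assumptions and Regret Definition

**Assumption 1.** Some policy reaches $g$ almost surely from every state, and the optimal cost-to-go satisfies $V^\star\le B_\star$ for a known $B_\star\ge1$.

Since costs are positive, $V^\star(g)=0$ and $V^\star(s)=\min_a[c_{s,a}+p_{s,a}V^\star]$ [5]. The regret $R_K$ is the total cost of $K$ episodes minus $KV^\star(s_{init})$. It is infinite if an episode never ends.

**Epochs and updates.** A learner follows a stationary, possibly randomized, policy. After any step it may replace this policy, which counts as one *update*. The periods between updates are *epochs*. The timing of an update and the new policy may both depend on the entire history.

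### 2.3 Empirical Counts

We write $n_e$ for the number of plays of $e$ so far and $\hat p_e$ for the empirical distribution of its successors. Products $n_e\hat p_e$ are zero when $n_e=0$.

## 3 The Lower Bounds

### 3.1 Instance Design

Fix $\varepsilon\in(0,1/2]$ and an integer $M\ge1$, and set
$$\eta=\frac{\varepsilon}{8SA},\qquad Q=\Big\lfloor\Big(\frac{\eta T}{SK}\Big)^{1/M}\Big\rfloor,\qquad t_r=Q^{r-1}.$$
The states are $S-1$ *stations* $x_1=s_{init},\dots,x_{S-1}$, where every action costs $1/T$, and a *toll* $z$, where every action costs $1$.

Certain station-action pairs are called *arms* and are divided into *groups*. Independently in each group, a uniformly chosen arm is the *exit* and has rank $M+1$. The other arms have independent ranks, uniform on $\{1,\dots,M\}$. An arm of rank $r$ *fires* with probability $\eta/t_r$ each time it is played. When a non-exit arm fires, the agent moves to $z$.

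**Chain instances.** The $A$ actions at each station form a group. An arm that does not fire leaves the agent in place. When the exit of $x_i$ fires, the agent moves to $x_{i+1}$, where $x_S=g$. The toll leads to $x_1$.

**Pool instances.** There is one group, consisting of the $(S-1)(A-1)$ pairs $(x_i,a)$ with $a\ne1$. When its exit fires, the agent moves to $g$. Action $1$, an arm that does not fire, and the toll all lead to a uniformly random station.

Consider the policy that plays the exits and, in a pool, plays action $1$ elsewhere. From any station it avoids the toll and reaches $g$ in at most $SQ^M/\eta\le T/K$ expected steps. Hence $V^\star(s_{init})\le1/K$, and Assumption 1 holds with $B_\star=2$.

### 3.2 Regret Analysis

**Theorem 1 (Few Updates Force Polynomial Dependence on the Horizon).** *Suppose $Q\ge4/\eta^2$ and fix any learner. Let $\mathcal F_L$ be the event that it makes more than $L$ updates in the first episode or suffers $R_K\ge\eta Q/2-1$.*

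*(a) If $M\le\varepsilon^2A/4$ and $L\le(1-\varepsilon)^2(S-1)M$, then $\mathbb P(\mathcal F_L)\ge1/2$ on some chain instance.*

*(b) If $M=\lceil4SA/\varepsilon\rceil$, then on some pool instance*
$$\mathbb P(\mathcal F_L)\ge1-\varepsilon-\frac{L+1}{(S-1)(A-1)}.$$

**Remark 1 (Horizon-Free Learners).** Let $A\ge16$, and consider a learner whose regret is at most $(SAK\log T)^{\mathcal O(1)}$ with probability above $1/2$. Apply (a) with $\varepsilon=1/2$ and the largest admissible $M$ for which $\eta Q/2-1$ exceeds this bound. Once $T$ is a sufficiently large power of $SAK\log T$, the learner needs
$$\Omega\Big(S\min\Big\{A,\ \frac{\log T}{\log(SAK\log T)}\Big\}\Big)\quad\text{updates.}$$

**Remark 2 (Non-Stationary Policies).** Part (a) also holds when the policy of an epoch may depend on the time step and on a random seed. In that case $S-1$ becomes $\lfloor S/2\rfloor$ and $\eta Q/2$ becomes $\eta Q/4$ (Appendix A.3).

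### 3.3 Proof Sketch for Theorem 1

The exit must be played about $t_{M+1}$ times before it fires. A non-exit arm of rank $r$ looks like the exit for its first $t_r$ plays, and has cost about $\eta Q$ by its $t_{r+1}$-th play.

With few updates, most of the intervals $[t_r,t_{r+1}]$ on an arm's way to $t_{M+1}$ lie within a single epoch. Had the arm been of such a rank $r$, it would have been the first to make that epoch's policy too expensive. Each epoch has at most one such arm. Counting these arms in two ways bounds the probability of finding the exit. Appendix A gives the proof.

## 4 A Matching Algorithm

### 4.1 Algorithm Design

The algorithm, CB-SSP (cost-budgeted SSP), explores each pair until its samples account for a fixed cost $\Gamma$, however many steps this takes. For $\lambda\in(0,1/14]$, $\delta\in(0,1)$ and a large absolute constant $C_0$, let
$$J=\Big\lceil C_0\log_2\frac{SAKB_\star T}{\lambda\delta}\Big\rceil,\quad \iota=\log\frac{12S^2AJ}{\delta},\quad n_0=\frac{8\iota}{\lambda},\quad G=\iota\Big(S+\frac1\lambda\Big).$$
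The factor $\iota$ grows only as $\log\log T$. The budget always satisfies $\Gamma\ge8B_\star G$.

**Open and closed pairs.** Every pair starts *open* and may later be permanently *closed*. A state is open if it has an open action, and closed otherwise. The algorithm keeps a function $\tilde V$, initially zero. An open pair *passes the test* if
$$n_e(c_e+\hat p_e\tilde V)\ge\Gamma.\tag{1}$$

**Planning.** Add $n_0$ fictitious transitions to a pseudo-state of value $-2B_\star$:
$$\bar p_eV=\frac{n_e\hat p_eV-2B_\star n_0}{n_e+n_0}.$$
Planning replaces $\tilde V$ by the fixed point of
$$(\mathcal TV)(s)=\begin{cases}\max\{\tilde V(s),\ \min_a[c_{s,a}+\bar p_{s,a}V]\}&\text{if $s$ is closed,}\\ 0&\text{if $s$ is open or $s=g$.}\end{cases}$$
This operator is a monotone contraction, and planning never decreases $\tilde V$.

> **Algorithm 1: one update of CB-SSP**
> 1. Plan with the current counts.
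> 2. Close every open pair that passes (1). If any pair was closed, return to step 1.
> 3. Until the next update, play a fixed minimizer of $c_{s,a}+\bar p_{s,a}\tilde V$ at each closed state, and play open actions at open states.

**Update rules.** We use three rules.

- *Eager.* Play the first open action at each open state. Update as soon as an open pair passes (1).
- *Lazy, with $M$ levels.* Play a uniformly random open action. A clock $\nu(s)$ starts at zero and increases by $1/k$ at each visit made while $s$ has $k\ge1$ open actions. Update when a clock first reaches or exceeds one of $q,q^2,\dots,q^M$, where $q=(4T\Gamma)^{1/M}$.
- *Doubling.* Follow the eager rule. Also update when a pair that was closed at count $m_e$ reaches count $2m_e,4m_e,\dots$

### 4.2 Regret Analysis

**Theorem 2 (Matching Upper Bounds).** *Let $\Gamma=4000\,SB_\star G/\lambda$. Under Assumption 1, each regret bound below holds with probability at least $1-\delta$.*

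*(a) The lazy rule with $M\le A$ makes at most $SM$ updates, and $R_K=\mathcal O\big(\lambda B_\star K+SA\Gamma(4T\Gamma)^{1/M}\big)$.*

*(b) The eager rule makes at most $SA$ updates, and $R_K=\mathcal O(\lambda B_\star K+SA\Gamma)$.*

Taking $\lambda=\min\{1/14,(S^3A/K)^{1/3}\}$ in (b) gives the rate in Table 1. Part (a) gives the same rate with $M=\lceil\log(4T\Gamma)\rceil$ when this is at most $A$.

**Theorem 3 (Minimax Regret with a Horizon-Independent Number of Updates).** *Let $\lambda=\min\{1/14,\sqrt{SA/K}\}$ and $\Gamma=8B_\star G$. Under Assumption 1, with probability at least $1-\delta$, the doubling rule makes $\mathcal O(SA\log(SAK))$ updates and*
$$R_K=\mathcal O\Big(\big(B_\star\sqrt{SAK}+B_\star S^2A\big)\,\iota\log(SAK)\Big).$$

To compare the upper and lower bounds, fix $S,A,K$, $B_\star\ge2$ and $\delta<1/2$. Let $\alpha(L)$ be the infimum of all $\alpha\ge0$ such that, for every large $T$, some learner with at most $L$ updates has $\mathbb P(R_K\le T^\alpha)\ge1-\delta$ on every instance.

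**Corollary 4 (The Horizon Exponent).**

*(i) $\alpha(L)=(1+o(1))\,S/L$ as $S\to\infty$, $L/S\to\infty$ and $L/(SA)\to0$.*

*(ii) $\alpha(L)>0$ if $L+1<(1-\delta)(S-1)(A-1)$, and $\alpha(L)=0$ if $L\ge SA$.*

*Proof.* Fix $\varepsilon$. In the regime of (i), Theorems 1(a) and 2(a) eventually apply and give
$$\Big\lceil\frac{L}{(1-\varepsilon)^2(S-1)}\Big\rceil^{-1}\le\alpha(L)\le\Big\lfloor\frac LS\Big\rfloor^{-1}.$$
Letting $\varepsilon\to0$ proves (i). Part (ii) follows from Theorem 1(b) with small $\varepsilon$ and from Theorem 2(b). ∎

### 4.3 Proof Sketch for Theorems 2 and 3

For $e=(s,a)$, let $\tau_e$ be the least expected cost of playing $e$ and then reaching $s$ or $g$. Optimism implies that $e$ has $\Omega(\Gamma/\tau_e)$ samples when it closes. Conversely, a learner that pays total cost $X$ can play $e$ only about $X/\tau_e$ times. After closing, the count of $e$ therefore grows by a factor of at most about $X/\Gamma$. Both $\tau_e$ and $T$ have disappeared from this ratio. Appendix B combines this fact with a regret decomposition.

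## 5 Conclusion

Horizon-free regret in SSP has a price in policy updates, even for randomized policies. For $S\ll L\ll SA$ the horizon exponent is asymptotically $S/L$, and for small $\delta$ it vanishes only near $L=SA$. The epoch bound of OPSRL-SSP can thus be made independent of the horizon, but it must then remain of order at least $SA$.

Some questions remain. Corollary 4 does not give the exact exponent when $L$ is a constant fraction of $SA$. Theorem 2 is tight in $T$ but does not have the minimax dependence on $K$. Finally, CB-SSP is tuned using $K$, which OPSRL-SSP does not need.

## Appendix A. Detailed Proofs for the Lower Bounds

We prove the bounds on average over the random ranks, so they hold for some fixed instance [10]. Only the first episode is considered.

### A.1 Muted Runs

Draw the following in advance, independently of the ranks:

- the learner's random seed;
- one uniform variable per station and visit number, used to select an action from the current policy;
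- in a pool, the sequence of stations visited;
- uniform variables $\xi_{a,m}$, for each arm $a$ and each $m\ge1$.

For an arm $a$ of rank $r$, call $m$ a *success* if $\xi_{a,m}\le\eta/t_r$. The $m$-th play of $a$ fires exactly when $m$ is a success.

Given these variables and the history at the start of an epoch, the order in which the epoch will play the arms of a group is determined. We call this order the epoch's *list*. Firings may prompt the learner to end the epoch, but they do not alter its list.

In the *muted run*, an arm of rank $r$ cannot fire during its first $t_r-1$ plays. An arm of rank $r\le M$ is *overrun* at its $t_{r+1}$-th play.

**Lemma A.1.** *There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\varepsilon/4$ on which the real and muted runs coincide and any overrun implies $R_K\ge\eta Q/2-1$.*

*Proof.* An arm of rank $r$ has a success $m<t_r$ with probability at most $\eta$. For $r\le M$, its number of successes $m\le t_{r+1}$ is binomial with mean $\eta Q$. By Chebyshev's inequality, this number is below $\eta Q/2$ with probability at most $4/(\eta Q)\le\eta$.

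Let $\mathcal E$ exclude both events for every arm. Then $\mathbb P(\mathcal E^c)\le2SA\eta=\varepsilon/4$. On $\mathcal E$, an overrun arm causes at least $\eta Q/2$ visits to the toll, while $KV^\star(s_{init})\le1$. ∎

### A.2 The Counting Argument

In the muted run, the *window* of a group extends from the first step at one of its stations through the $t_{M+1}$-th play of its exit. The group is *$u$-cheap* if this play occurs, no arm of the group is overrun before it, and the window meets at most $u+1$ epochs.

**Lemma A.2.** *For an integer $0\le u<M$, a group of $N$ arms is $u$-cheap with probability at most*
$$\frac{u+1}{N}\cdot\frac{M}{M-u}.$$

*Proof.* Give all $N$ arms independent uniform ranks in $\{1,\dots,M\}$, and leave the other groups unchanged. Call the resulting muted run the *null run*. The *$a$-silent run* uses the same randomness, except that arm $a$ never fires. It is independent of the rank of $a$. In each run, number the epochs starting from the one that contains the first step at the group's stations.

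Let $E_a$ be the event that, in the $a$-silent run, $a$ receives its $t_{M+1}$-th play within the first $u+1$ epochs and before any other arm of the group is overrun. If $a$ is made the exit, the muted run agrees with the $a$-silent run up to the choice of that play. Therefore
$$\mathbb P(\text{the group is $u$-cheap})=\frac1N\sum_a\mathbb P(E_a).\tag{2}$$

In the null run, define the *culprit* of an epoch as the first arm that would become overrun if the epoch's entire list were played, if there is such an arm. The first $u+1$ epochs have at most $u+1$ culprits in total.

Suppose $E_a$ holds. Let $i(r)$ be the epoch of the $t_r$-th play of $a$ in the $a$-silent run. Then
$$1\le i(1)\le\dots\le i(M+1)\le u+1,$$
so $i(r)=i(r+1)$ for at least $M-u$ values $r\le M$.

Suppose the rank of $a$ is one of these values $r$. The null and $a$-silent runs agree up to the choice of the $t_r$-th play of $a$. Hence epoch $i(r)$ has the same initial counts and the same list in both runs. In the $a$-silent run, that list reaches the $t_{r+1}$-th play of $a$ without overrunning any other arm. So $a$ is the culprit of epoch $i(r)$ in the null run.

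The rank of $a$ is independent of the $a$-silent run. Thus $a$ is a culprit of one of the first $u+1$ epochs with probability at least $\mathbb P(E_a)(M-u)/M$. Summing over $a$ gives
$$\frac{M-u}{M}\sum_a\mathbb P(E_a)\le u+1.$$
Combining this with (2) proves the lemma. ∎

### A.3 Proof of Theorem 1

On $\mathcal E\cap\mathcal F_L^c$, the muted run reaches the goal with no overrun and at most $L$ updates. In particular, every exit receives its $t_{M+1}$-th play.

**Part (a).** Let $u=\lfloor(1-\varepsilon)M\rfloor$. Then $u+1\le M$ and $M-u\ge\varepsilon M$. By Lemma A.2, each group is $u$-cheap with probability at most $M/(\varepsilon A)\le\varepsilon/4$. By Markov's inequality, more than $\varepsilon(S-1)$ groups are $u$-cheap with probability at most $1/4$.

The windows are disjoint, because $x_{i+1}$ cannot be visited before the window of $x_i$ ends. On $\mathcal E\cap\mathcal F_L^c$, every group that is not $u$-cheap has at least $u+1>(1-\varepsilon)M$ updates inside its window. If at most $\varepsilon(S-1)$ groups were $u$-cheap, the number of updates would exceed $(1-\varepsilon)^2(S-1)M\ge L$, a contradiction. Hence $\mathbb P(\mathcal F_L^c)\le1/4+\varepsilon/4\le1/2$.

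**Part (b).** Let $N=(S-1)(A-1)$. We may assume that $L$ is an integer below $N$. On $\mathcal E\cap\mathcal F_L^c$ the only group is $L$-cheap. Since $L/(M-L)\le\varepsilon/3$, Lemma A.2 gives
$$\mathbb P(\mathcal F_L^c)\le\frac\varepsilon4+\frac{L+1}{N}\Big(1+\frac{L}{M-L}\Big)\le\frac{L+1}{N}+\varepsilon.\qquad∎$$

**Proof of Remark 2.** Use $\lfloor S/2\rfloor$ stations, each with its own toll that returns to it in one step. Any leftover state leads to $g$. Count as a play of $(x_i,a)$ every step spent at $x_i$ or its toll at which the policy prescribes $a$ for $x_i$. A success during a toll step has no effect.

With this convention, each list is again determined at the start of the epoch, or at the first arrival at $x_i$ if that is later. Lemma A.2 is therefore unchanged. Each success of an overrun arm either causes a toll step or coincides with one. On $\mathcal E$ an overrun thus costs at least $\eta Q/4$, and the proof of (a) applies. ∎

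## Appendix B. Detailed Proofs for CB-SSP

Write $B=B_\star$. Step $t$ plays $e_t=(s_t,a_t)$, has successor $s_t'$, and uses the function $\tilde V_t$. We analyze the first $\sigma=\min\{T_K,2^J\}$ steps and show at the end that $\sigma=T_K$. Over these steps, let $X$ be the total cost, $L$ the number of updates, and $N_e$ the number of plays of $e$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

For $y\in\mathcal S^+$, let $D_y$ be the optimal cost-to-go when both $y$ and $g$ are terminal. Then $D_g=V^\star$ and $0\le D_y\le B$. Define
$$\phi(v)=v-\frac{v^2}{2B},\qquad W_y=D_y+\lambda\phi(D_y),\qquad F_y=D_y+\frac{D_y^2}{2B},\qquad \tau_{s,a}=c_{s,a}+p_{s,a}D_s,$$
$$\psi(v)=v-\frac{v^2}{4B},\qquad \Phi_t=V^\star+14\lambda\phi(V^\star)+4\psi(\tilde V_t-V^\star).$$
We repeatedly use that a $k$-Lipschitz map multiplies variance by at most $k^2$.

### B.1 Concentration Events

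We use the following form of Freedman's inequality [8]. If $\theta>0$ and $Y_t\le1/\theta$ are martingale differences, then with probability at least $1-e^{-\iota}$, for all $n$,
$$\sum_{t\le n}Y_t\le\theta\sum_{t\le n}\mathbb E_{t-1}[Y_t^2]+\frac\iota\theta .$$
It follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's maximal inequality [9].

Applying it to the successive samples of each pair gives the following, for all $e$, all counts $n=n_e$, all $x,y\in\mathcal S^+$ and all $\theta\in\{2^{-1},\dots,2^{-J}\}$:
$$n(\hat p_e-p_e)W_y\le\frac{\lambda n\,\mathrm{Var}_e(W_y)}{8B}+\frac{8B\iota}{\lambda},\tag{E1}$$
$$n(p_e-\hat p_e)V^\star\le\frac{\lambda n\,\mathrm{Var}_e(V^\star)}{B}+\frac{B\iota}{\lambda},\tag{E2}$$
$$n|\hat p_e(x)-p_e(x)|\le\theta np_e(x)+\iota/\theta.\tag{E3}$$
Applying it along the trajectory gives
$$|n_{s,a}-\nu(s)|\le\nu(s)/2+2\iota\quad\text{while $(s,a)$ is open (lazy rule only)},\tag{E4}$$
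$$\sum_{t\le\sigma}\big[p_{e_t}F_s-F_s(s_t')\big]\le\sum_{t\le\sigma}\frac{\mathrm{Var}_{e_t}(F_s)}{8B}+8B\iota\quad\text{for all }s\in\mathcal S,\tag{E5}$$
$$\sum_{t\le\sigma}\big[\Phi_t(s_t')-p_{e_t}\Phi_t\big]\le\sum_{t\le\sigma}\frac{\lambda\,\mathrm{Var}_{e_t}(\Phi_t)}{12B}+\frac{12B\iota}{\lambda}.\tag{E6}$$
In (E6) we include only the steps that satisfy the predictable condition $\tilde V_t\le(1+\lambda)V^\star$. At these steps $\Phi_t\in[-5B,2B]$. Lemma B.1 shows that no step is omitted.

There are at most $12S^2AJ$ applications, so all these inequalities hold with probability at least $1-\delta$. We assume them from now on.

### B.2 Optimism and Sample Counts

**Lemma B.1 (Optimism).** *Every computed $\tilde V$ satisfies $0\le\tilde V\le(1+\lambda)V^\star$. If it is computed while $s$ is open, then also $\tilde V\le2D_s$.*

*Proof.* Let $y$ be the goal or an open state. Since $W_y\le(1+\lambda)D_y$, it suffices to show $\tilde V\le W_y$. We use induction over planning calls.

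Let $x$ be a closed state, so $x\ne y$, and let $e$ be an optimal pair at $x$ for $D_y$. Then $c_e+p_eD_y=D_y(x)$. The function $\phi$ is increasing on $[0,B]$, so
$$c_e+p_eW_y-W_y(x)=\lambda\Big[\phi(p_eD_y)-\phi(D_y(x))-\frac{\mathrm{Var}_e(D_y)}{2B}\Big]\le-\frac{\lambda\,\mathrm{Var}_e(W_y)}{8B}.$$
By (E1), $n_e(c_e+\hat p_eW_y-W_y(x))\le8B\iota/\lambda=n_0B$. Consequently,
$$(n_e+n_0)\big(c_e+\bar p_eW_y-W_y(x)\big)\le n_0B+n_0(c_e-2B)\le0.$$
Together with the induction hypothesis, this gives $\mathcal TW_y\le W_y$. By monotonicity and contraction, the fixed point is at most $W_y$. ∎

**Lemma B.2 (Counts after Closing).** *If $m_e$ denotes the count at which $e$ is closed, then*
$$\sum_{a:\,(s,a)\text{ closed}}\frac{N_{s,a}}{m_{s,a}}\le\frac{12(X+5B\iota)}{\Gamma}\qquad\text{for every }s.$$

*Proof.* When $e=(s,a)$ is closed, the function in its test was computed while $s$ was open. Lemma B.1 and (E3) with $\theta=1/2$ give
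$$\Gamma\le m_e(c_e+2\hat p_eD_s)\le3m_e\tau_e+4BS\iota\le3m_e\tau_e+\Gamma/2.$$
Thus $1/m_e\le6\tau_e/\Gamma$.

Next let $d_t=c_{e_t}+p_{e_t}D_s-D_s(s_t)$. The Bellman equation gives $d_t\ge0$, and $d_t=\tau_{e_t}$ when $s_t=s$. The map $v\mapsto v+v^2/(2B)$ is convex with derivative in $[1,2]$ on $[0,B]$. Hence
$$p_{e_t}F_s-F_s(s_t)\ge d_t-2c_{e_t}+\frac{\mathrm{Var}_{e_t}(D_s)}{2B}\ge d_t-2c_{e_t}+\frac{\mathrm{Var}_{e_t}(F_s)}{8B}.$$
Since $F_s\ge0$ and $F_s(g)=0$, telescoping within episodes gives $\sum_t[F_s(s_t')-F_s(s_t)]\le3B/2$. Summing the last display and applying (E5), we obtain
$$\sum_aN_{s,a}\tau_{s,a}\le\sum_td_t\le2X+10B\iota .$$
Combining this with the bound on $1/m_e$ proves the lemma. ∎

### B.3 Regret Decomposition

Define the *charge* of step $t$ by
$$\rho_t=\begin{cases}c_{e_t}+p_{e_t}\tilde V_t&\text{if $s_t$ is open,}\\ 48BG/\bar n_t&\text{if $s_t$ is closed,}\end{cases}$$
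where $\bar n_t$ is the count of $e_t$ at the latest update. In the second case $\bar n_t\ge m_{e_t}\ge1$.

**Lemma B.3.** $\displaystyle X\le KV^\star(s_{init})+11\lambda BK+7B(L+1)+12BG+6\sum_{t\le\sigma}\rho_t$.

*Proof.* Fix a step and omit the indices $t$ and $e_t$. Put
$$Z=\tilde V-V^\star\in[-B,\lambda B],\quad \Delta=c+pV^\star-V^\star(s)\ge0,\quad u=\frac{\mathrm{Var}(V^\star)}B,\quad w=\frac{\mathrm{Var}(Z)}B.$$

**Step 1: Bellman residual.** We claim that
$$c+p\tilde V-\tilde V(s)\le\rho+\lambda u+w/12.\tag{3}$$
At an open state this is immediate, because $\tilde V(s)=0$.

At a closed state, let $n=\bar n_t\le2^J$, and let $\hat p$ and $\bar p$ be those of the latest update. Planning ensures $c+\bar p\tilde V\le\tilde V(s)$. Since $\tilde V\le2B$, we also have $\hat p\tilde V-\bar p\tilde V\le4Bn_0/n$.

To bound $(p-\hat p)Z$, fix $x\in\mathcal S^+$ and let $h=|Z(x)-pZ|\le2B$. If $h\ge12B\,2^{-J}$, apply (E3) with the dyadic $\theta\in(h/(24B),\,h/(12B)]$. This gives
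$$n|\hat p(x)-p(x)|\,h\le\frac{np(x)h^2}{12B}+24B\iota .$$
Otherwise the left side is at most $12B$, so the same inequality holds. Summing over $x$ yields $(p-\hat p)Z\le w/12+48BS\iota/n$. Adding (E2) proves (3), because $4n_0+\iota/\lambda+48S\iota\le48G$.

**Step 2: Drift of $\Phi$.** The left side of (3) equals $\Delta+pZ-Z(s)$. The function $\psi$ is concave with derivative in $[1/2,3/2]$ on $[-B,B]$, and $p\psi(Z)=\psi(pZ)-w/4$. Therefore
$$p\psi(Z)-\psi(Z(s))\le\tfrac32\big(\rho+\lambda u+\tfrac{w}{12}\big)-\tfrac12\Delta-\tfrac14w.$$
Similarly, $\phi$ is concave with derivative in $[0,1]$ on $[0,B]$, so
$$p\phi(V^\star)-\phi(V^\star(s))\le\Delta-u/2.$$
Since $14\lambda\le1$, these bounds give
$$c+p\Phi-\Phi(s)\le6\rho-\lambda u-w/2 .$$
The maps $v\mapsto v+14\lambda\phi(v)$ and $4\psi$ are $2$-Lipschitz and $6$-Lipschitz, so $\mathrm{Var}(\Phi)\le8Bu+72Bw$. It follows that
$$c+p\Phi-\Phi(s)\le6\rho-\frac{\lambda\,\mathrm{Var}(\Phi)}{12B}.$$

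**Step 3: Telescoping.** Summing over $t$ and applying (E6) gives
$$X\le\sum_t\big[\Phi_t(s_t)-\Phi_t(s_t')\big]+12BG+6\sum_t\rho_t .$$
We have $\Phi_t(g)=0$, $\Phi_t(s_{init})\le V^\star(s_{init})+11\lambda B$ and $\Phi_t\in[-5B,2B]$. Each episode start therefore contributes at most $V^\star(s_{init})+11\lambda B$ to the first sum. Each update and the final state contribute at most $7B$. ∎

**Lemma B.4 (Charges at Open States).** *The steps at open states have total charge at most $12\,qSA\Gamma$, where $q=1$ for the eager and doubling rules.*

*Proof.* Fix a pair $e$ and consider its last play while open. Let $V$ be the function in use at that step and $n^+$ the count just after it. Since $\tilde V_t$ is nondecreasing in $t$, the open plays of $e$ have total charge at most $n^+(c_e+p_eV)$. Also $c_e+p_eV\le3B$.

If $e$ fails test (1) for $V$ at count $n$, then (E3) with $\theta=1/2$ gives
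$$n(c_e+p_eV)\le2n(c_e+\hat p_eV)+8BS\iota\le3\Gamma.\tag{4}$$
Under the eager and doubling rules, this applies with $n=n^+-1$. The charge is then at most $3\Gamma+3B\le12\Gamma$.

Under the lazy rule, let $n$ and $\nu$ be the count and the clock at the start of that epoch, so that (4) applies. We must have $\nu<q^M=4T\Gamma$. Otherwise (E4) would give $n\ge T\Gamma$, hence $nc_e\ge\Gamma$, and $e$ would have been closed.

The epoch ends no later than the clock's next threshold, so the clock stays at most $q(\nu+1)+1$. Applying (E4) at both times gives $\nu\le2n+4\iota$ and $n^+\le3qn+11q\iota$. The charge is therefore at most $9q\Gamma+33qB\iota\le12q\Gamma$. Summing over pairs completes the proof. ∎

### B.4 Proofs of Theorems 2 and 3

**Theorem 2.** Each eager update closes a pair, and each lazy update uses up one of $SM$ thresholds. This proves the update bounds, and in both cases $L\le SA$.

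By Lemma B.2 and the choice of $\Gamma$,
$$6\sum_{t:\,s_t\text{ closed}}\rho_t\le288BG\cdot\frac{12S(X+5B\iota)}{\Gamma}\le\lambda(X+5B\iota).$$
Lemmas B.3 and B.4 now give
$$(1-\lambda)X\le KV^\star(s_{init})+C(\lambda BK+qSA\Gamma).$$
Since $V^\star\le B$ and $\lambda\le1/14$,
$$X-KV^\star(s_{init})\le C(\lambda BK+qSA\Gamma).\tag{5}$$

**Theorem 3.** Let $d$ be the largest number of doublings of any closed pair. Then $L\le SA(1+d)$. While the count of $e$ grows from $2^jm_e$ to $2^{j+1}m_e$, its plays have $\bar n_t\ge2^jm_e$. Their total charge is at most $48BG$. Lemmas B.3 and B.4, with $\Gamma=8BG$, give
$$X-KV^\star(s_{init})\le11\lambda BK+CBGSA(1+d).\tag{6}$$
Lemma B.2 then implies $2^d\le C(K+SA(1+d))$. Hence $d=\mathcal O(\log(SAK))$, which gives the update bound.

The choice of $\lambda$ gives $\lambda K\le\sqrt{SAK}$ and $GSA\le C\iota(\sqrt{SAK}+S^2A)$. The right side of (6) therefore has the claimed order.

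**Removing the truncation.** Let $Y=SAKBT/(\lambda\delta)$, so that $2^J\ge Y^{C_0}$. Every step costs at least $1/T$, so $\sigma\le TX$. By (5) or (6), together with $q\le4T\Gamma$, the quantity $TX$ is bounded by a fixed polynomial in $Y$ and $J$. For a sufficiently large $C_0$, this polynomial is less than $2^J$. Thus $\sigma=T_K$, and the left sides of (5) and (6) equal $R_K$. ∎
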